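\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{Diag}
\allowdisplaybreaks

\begin{document}
\title{Sharp Gain Conditions for Hybrid Finite Time Parameter Estimation With Two Gradient Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the hybrid estimator of Saoud, Johnson and Sanfelice for linear regression, which runs two gradient flows with distinct gains $\gamma_1>0$ and $\gamma_2$ from a common initial value and combines them at a prescribed time $\delta$. For $n\geq2$ constant parameters and noise-free data, we prove that it is exact for every regressor that is exciting over $[0,\delta]$ and bounded by $\phi_M$ if and only if $\gamma_1\gamma_2\phi_M^4\delta^2\leq\pi^2$. The earlier sufficient conditions depend on the level of excitation and force this product to be less than $1/n$. For regressors with a prescribed positive definite Gramian, we give a spectral condition that determines the critical value of $\sqrt{\gamma_1\gamma_2}$ within a factor of two. The sufficient condition also covers piecewise constant parameters, each value being recovered after one exciting window on which it is in force. For admissible nonnegative gains, the worst-case noise gain of the reset, in the norm weighted by the Gramian, is found within a factor of three, and exactly when $\gamma_2=0$. The choice $\gamma_2=-\gamma_1$ needs no gain condition and makes this noise gain strictly smaller than $\gamma_2=0$ does.
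\end{abstract}

\section{INTRODUCTION}

The gradient algorithm is the basic tool for estimating the parameters of a linear regression online, and its exponential convergence rests on persistence of excitation (PE)~\cite{narendra}. Adapting the finite time observer of Engel and Kreisselmeier~\cite{engel}, Saoud, Johnson and Sanfelice~\cite{source} showed that two gradient flows and one reset recover the parameters exactly from excitation over a single interval $[0,\delta]$. The reset inverts the difference of the two state transition matrices. To ensure that this is possible, the convergence theorems of~\cite{source} impose two inequalities on the gains $\gamma_1,\gamma_2$, the excitation level $\eta$ and the regressor bound $\phi_M$. With $n$ parameters, these inequalities force
\[
\gamma_2<\gamma_1/n\qquad\text{and}\qquad \gamma_1\gamma_2\phi_M^4\delta^2<1/n,
\]
and no $\gamma_2>0$ satisfies them for all $\eta>0$ (Remark~\ref{rem:compare}).

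The present paper replaces them by a necessary and sufficient condition. For $n\geq2$, distinct gains and a common initial value, the estimator is exact for all exciting regressors bounded by $\phi_M$ if and only if
\begin{equation}\label{eq:pi}
\gamma_1\gamma_2\,\phi_M^4\delta^2\leq\pi^2 .
\end{equation}
The excitation level, the dimension and the ratio of the gains play no role. This follows from a finer result in terms of the eigenvalues $\lambda_1\geq\dots\geq\lambda_n>0$ of the Gramian $W$ of the regressor. Let $\Sigma(W)=\sum_k\lambda_k/(2k-1)$. The estimator is exact whenever $\gamma_1\gamma_2\Sigma(W)^2<\pi^2$. If $n\geq2$ and $\gamma_1\gamma_2\Sigma(W)^2>4\pi^2$, there is a smooth regressor with Gramian exactly $W$ for which no function of the two estimates returns the parameter. We then treat piecewise constant parameters. Finally, for admissible nonnegative gains, we bound the effect of noise on the reset by a multiple of $\eta^{-1/2}$, where the bound of~\cite{source} grows at least like $\eta^{-1}$.

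The closest later work is~\cite{followup}, which avoids the gain inequalities by replacing the second gradient flow with a stored copy of the initial estimate. Its reset is the case $\gamma_2=0$. This case also appears in~\cite[Remarks 7 and 8]{source}, where it is identified with a conditional-resetting algorithm of Gerasimov. Exactness for $\gamma_2=0$ is therefore known. Our results give the whole admissible region around this axis and the exact worst-case noise gain of the reset on it, in the Gramian-weighted norm. They also show that $\gamma_2=-\gamma_1$ is equally free of gain conditions and has a strictly smaller worst-case noise gain. Estimators of other types achieve finite time convergence by inverting an integrated Gramian~\cite{adetola} or by regressor extension and mixing~\cite{wang}, and~\cite{glushchenko} obtains exponential convergence for piecewise constant parameters under finite excitation. Our necessity results concern the two-flow estimator only and do not restrict these methods.

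The proofs use several classical ideas. We write the transition matrix as the Liv\v{s}ic characteristic function of a Volterra operator~\cite{brodskii}. The functional $\Sigma$ comes from an inequality of Gohberg and Krein~\cite[Ch.~III]{gk}, of which we include a proof. For necessity, we use the triangular representation of a product of rank-one updates that is familiar from the Kaczmarz method~\cite{oswald}, together with the Brouwer degree.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} contains the convergence theorems and their converse. Section~\ref{sec:noise} deals with measurement noise, and Section~\ref{sec:examples} gives two examples. Three auxiliary lemmas are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notations:} We write $|\cdot|$ for the Euclidean norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2(0,\delta)$. The symbol $\|\cdot\|$ is also used for the operator norm on $L^2$. The adjoint, kernel and range of an operator $A$ are $A^*$, $\ker A$ and $\ran A$. The Moore--Penrose inverse of a matrix $A$ is $A^\dagger$.

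\subsection{Linear Regression}
The measured output is
\begin{equation}\label{eq:model}
y(t)=\phi^\top(t)\theta^*+w(t),
\end{equation}
where $\theta^*\in\R^n$ is unknown, $\phi(t)\in\R^n$ is known and $w(t)\in\R$ is noise. Both $\phi$ and $w$ are locally square integrable, and $w=0$ except in Section~\ref{sec:noise} and where $w$ is displayed. The error of an estimate $\theta_i$ is $\tilde\theta_i=\theta_i-\theta^*$. Throughout, the gains satisfy
\[
\gamma_1>0,\qquad \gamma_2\in\R,\qquad\gamma_2\neq\gamma_1 .
\]
Negative values of $\gamma_2$ are not considered in~\cite{source}. The state transition matrix of $\dot x=-\gamma_i\phi\phi^\top x$ is denoted by $\Phi_i(t,s)$.

\subsection{Excitation Conditions}
\begin{definition}
The Gramian of $\phi$ over a bounded interval $J$ is $\int_J\phi\phi^\top dt$. The regressor is exciting over $J$, with level $\eta>0$, if this matrix is at least $\eta I$. It is $\delta$-persistently exciting if it is exciting with a common level over all intervals of length $\delta$ in $\R_{\geq0}$.
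\end{definition}

Fix $\delta>0$. We call $I_j=[j\delta,(j+1)\delta]$ the $j$-th window, denote the Gramian over $I_j$ by $W_j$, and put $W=W_0$. For a positive semidefinite $W$ with eigenvalues $\lambda_1\geq\dots\geq\lambda_n$, let
\begin{equation}\label{eq:Sigma}
\Sigma(W):=\sum_{k=1}^n\frac{\lambda_k}{2k-1}.
\end{equation}
Then $\Sigma(W)\leq\tr W$, and the inequality is strict if $n\geq2$ and $W>0$.

\subsection{Problem Formulation}
\begin{problem}
Given $\delta$ and a class of regressors that are exciting over $[0,\delta]$, find the gains for which the estimator of~\cite{source} returns $\theta^*$ at time $\delta$ for every regressor in the class, and quantify its sensitivity to noise.
\end{problem}
We consider the regressors with a given amplitude bound and the regressors with a given Gramian.

\subsection{Preliminaries on Hybrid Systems}
We use the framework of~\cite{goebel}. A solution $z$ is indexed by the elapsed time $t$ and the number $j$ of past jumps. Between jumps it is absolutely continuous and satisfies the flow equation almost everywhere. A maximal solution is one with no proper extension, and a complete solution is one whose domain $\dom z$ is unbounded.

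\section{Gain conditions for finite time convergence}\label{sec:main}

The estimator has state $z=(\theta_1,\theta_2,\tau_a,\tau_b,q)\in\mathcal X=\R^n\times\R^n\times[0,\delta]\times\R_{\geq0}\times\N$ and, for $i=1,2$, dynamics
\begin{equation}\label{eq:H}
\begin{aligned}
&\dot\theta_i=\gamma_i\phi(\tau_b)\big(y(\tau_b)-\phi^\top(\tau_b)\theta_i\big),\quad \dot\tau_a=\dot\tau_b=1,\quad\dot q=0 &&\text{if }\tau_a\in[0,\delta],\\
&\theta_i^+=\theta_2+K(q)(\theta_1-\theta_2),\quad \tau_a^+=0,\quad\tau_b^+=\tau_b,\quad q^+=q+1 &&\text{if }\tau_a=\delta .
\end{aligned}
\end{equation}
Let
\[
\Delta_j:=\Phi_1((j+1)\delta,j\delta)-\Phi_2((j+1)\delta,j\delta),\qquad
K_j:=-\Phi_2((j+1)\delta,j\delta)\,\Delta_j^\dagger,\qquad \Delta:=\Delta_0 .
\]
We denote by $\mathcal H$ the system \eqref{eq:H} with $K(0)=K_0$ and $K(q)=I$ for $q\geq1$, and by $\mathcal H'$ the system with $K(q)=K_q$ for all $q$. When the $\Delta_j$ are invertible, these are the estimators of~\cite{source} for constant and for piecewise constant parameters. The pseudoinverse makes them well defined for all regressors.

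Solutions start in $\mathcal X_0=\{z\in\mathcal X:\theta_1=\theta_2,\ \tau_a=\tau_b=q=0\}$. The equations for $\theta_i$ are linear with locally integrable coefficients. Hence each point of $\mathcal X_0$ gives a unique maximal solution, which is complete and has domain $\bigcup_j I_j\times\{j\}$.

\subsection{Constant Unknown Parameter}

Define $F:\R^n\to L^2$ and $V:L^2\to L^2$ by
\[
(Fv)(t)=\phi^\top(t)v,\qquad (Vf)(t)=\phi^\top(t)\int_0^t\phi(s)f(s)\,ds .
\]
Then $F^*f=\int_0^\delta\phi f\,dt$, and
\begin{equation}\label{eq:sym}
F^*F=W,\qquad V+V^*=FF^* .
\end{equation}
Since $V$ is a Volterra integral operator with a square integrable kernel, $I+\gamma V$ is invertible for all $\gamma\in\R$. Put $T:=(I+\gamma_1V)(I+\gamma_2V)$.

Let $v$ be the common initial error. On $[0,\delta]$, the residual $e_i=w-\phi^\top\tilde\theta_i$ satisfies $\dot{\tilde\theta}_i=\gamma_i\phi e_i$, so $(I+\gamma_iV)e_i=w-Fv$. Therefore
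\begin{align}
\tilde\theta_i(\delta,0)&=v+\gamma_iF^*(I+\gamma_iV)^{-1}(w-Fv),\label{eq:end}\\
\tilde\theta_1(\delta,0)-\tilde\theta_2(\delta,0)&=(\gamma_1-\gamma_2)F^*T^{-1}(w-Fv).\label{eq:diff}
\end{align}
Setting $w=0$ gives $\Delta=(\gamma_2-\gamma_1)F^*T^{-1}F$.

\begin{proposition}\label{pro:kernel}
If
\begin{equation}\label{eq:cond}
\gamma_1\gamma_2\,\Sigma(W)^2<\pi^2,
\end{equation}
then $\ker\Delta=\ker W$. In particular, under \eqref{eq:cond}, $\Delta$ is invertible if and only if $\phi$ is exciting over $[0,\delta]$.
\end{proposition}
\begin{proof}
Clearly $\ker W=\ker F\subseteq\ker\Delta$. Let $\Delta v=0$ and put $f=T^{-1}Fv$. Then $F^*f=0$, so \eqref{eq:sym} gives $V^*f=-Vf$. It follows that $\langle f,Vf\rangle=0$ and $\langle f,V^2f\rangle=-\|Vf\|^2$. Hence
\[
0=\langle f,Fv\rangle=\langle f,Tf\rangle=\|f\|^2-\gamma_1\gamma_2\|Vf\|^2 .
\]
If $\gamma_2\leq0$, this forces $f=0$. If $\gamma_2>0$, Lemma~\ref{lem:gk} in the Appendix gives $\|Vf\|\leq\Sigma(W)\|f\|/\pi$, and \eqref{eq:cond} again forces $f=0$. Thus $Fv=Tf=0$.
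\end{proof}

Let $|z|_{\mathcal A}$ be the distance from $z$ to $\mathcal A=\{z\in\mathcal X:\theta_1=\theta_2=\theta^*\}$.

\begin{theorem}\label{thm:suff}
Let $\theta^*$ be constant, let $\phi$ be exciting over $[0,\delta]$, and assume \eqref{eq:cond}. Then every maximal solution to $\mathcal H$ from $\mathcal X_0$ satisfies $\theta_1(t,j)=\theta_2(t,j)=\theta^*$ for all $(t,j)\in\dom z$ with $j\geq1$. Moreover, $|z(t,j)|_{\mathcal A}\leq c\,|z(0,0)|_{\mathcal A}$ on $\dom z$, where $c=1$ if $\gamma_2\geq0$ and $c=e^{|\gamma_2|\tr W}$ otherwise.
\end{theorem}
\begin{proof}
By Proposition~\ref{pro:kernel}, $\Delta$ is invertible. As in~\cite{source}, the first jump maps both errors to
\begin{equation}\label{eq:reset}
\Phi_2(\delta,0)v+K_0\Delta v=\Phi_2(\delta,0)(I-\Delta^\dagger\Delta)v,
\end{equation}
which is zero. Later flows and jumps leave $\mathcal A$ invariant. On the first window, $\frac{d}{dt}|\tilde\theta_i|^2=-2\gamma_i(\phi^\top\tilde\theta_i)^2\leq2\max\{0,-\gamma_i\}|\phi|^2|\tilde\theta_i|^2$. Gronwall's inequality and $\int_0^\delta|\phi|^2dt=\tr W$ give the bound.
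\end{proof}

\begin{remark}\label{rem:compare}
Suppose that $|\phi|\leq\phi_M$ and $W\geq\eta I$, and put $A=\gamma_1\phi_M^2\delta$ and $B=\gamma_2\phi_M^2\delta$. Theorems 1 and 2 of~\cite{source} assume
\begin{equation}\label{eq:old}
0\leq B<1,\qquad 0<\Big(1-\frac{2\eta\gamma_1}{(1+A)^2}\Big)\Big(1+\frac{2B}{(1-B)^2}\Big)<1 .
\end{equation}
The last factor is at least $1+2B$, and $n\eta\leq\tr W\leq\phi_M^2\delta$ gives $\eta\gamma_1\leq A/n$. Hence \eqref{eq:old} implies
\[
B<\frac{\eta\gamma_1}{(1+A)^2-2\eta\gamma_1}\leq\frac{\eta\gamma_1}{1+A^2}\leq\frac{A}{n(1+A^2)} .
\]
So $B<\eta\gamma_1$, $\gamma_2<\gamma_1/n$ and $AB<1/n$. Since $\gamma_1\gamma_2\Sigma(W)^2\leq AB$, Theorem~\ref{thm:suff} contains~\cite[Theorem 1]{source}.
\end{remark}

\subsection{Necessity of the Gain Condition}

For $n=1$, we have $\Delta=e^{-\gamma_1W}-e^{-\gamma_2W}$ and no gain condition is needed. For $n\geq2$, define
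\[
\Sigma_p(W):=\sum_{k=1}^p\frac{p\,\lambda_k}{k(2p-k)}-\frac{p\,\lambda_n}{2p+1},\qquad
\underline\Sigma(W):=\max_{1\leq p\leq n-1}\Sigma_p(W).
\]
Lemma~\ref{lem:compare} in the Appendix shows that
\begin{equation}\label{eq:lower}
\underline\Sigma(W)\geq\max\Big\{\tfrac12\Sigma(W),\ \ \Sigma(W)-\lambda_1,\ \ \lambda_1-\tfrac13\lambda_n\Big\}.
\end{equation}

\begin{theorem}\label{thm:nec}
Let $n\geq2$, let $W$ be any positive definite $n\times n$ matrix, and let $\phi_M>\sqrt{\tr W/\delta}$. If
\begin{equation}\label{eq:fail}
\gamma_1\gamma_2\,\underline\Sigma(W)^2>\pi^2,
\end{equation}
then there is a $C^\infty$ regressor with $|\phi|\leq\phi_M$ and Gramian $W$ over $[0,\delta]$ for which $\Delta$ is singular. For this regressor, no function of $(\theta_1(\delta,0),\theta_2(\delta,0))$ equals $\theta^*$ for all constant $\theta^*$ and all initial conditions in $\mathcal X_0$.
\end{theorem}
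\begin{proof}
By \eqref{eq:fail}, both gains are positive. The claim is symmetric in the gains and invariant under orthogonal changes of coordinates, so assume $\gamma_1>\gamma_2>0$ and $W=\diag(\lambda_1,\dots,\lambda_n)$. Fix $p$ with $\Sigma_p(W)=\underline\Sigma(W)>0$. Let $N>2n$ be an integer with $N-n$ odd, to be taken large.

\emph{Step 1: A finite-dimensional family of regressors.}
Let $G\in\R^{N\times n}$ satisfy $G^\top G=W$. Denote its rows by $g_k^\top$ and put $\ell_k=|g_k|^2$, so that $\sum_k\ell_k=\tr W<\phi_M^2\delta$. Split $[0,\delta]$ into $N$ consecutive intervals, the $k$-th being longer than $\ell_k/\phi_M^2$. Choose a smooth function $\beta_k$, supported in the interior of the $k$-th interval, with $\int\beta_k^2=1$ and $\ell_k\beta_k^2\leq\phi_M^2$. Then $\phi=\sum_k\beta_kg_k$ is smooth, is bounded by $\phi_M$ and has Gramian $W$.

Let $\chi_i(\ell)=\frac\ell2\coth\frac{\gamma_i\ell}2$, extended smoothly by $\chi_i(0)=1/\gamma_i$. For $\ell>0$ we have $\chi_i(\ell)+\ell/2=\ell/(1-e^{-\gamma_i\ell})$. Across the $k$-th interval, the equation $\dot x=-\gamma_i\phi\phi^\top x$ therefore maps $x_{k-1}$ to
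\[
x_k=e^{-\gamma_ig_kg_k^\top}x_{k-1}=x_{k-1}-g_ku_k,\qquad\text{where}\quad\big(\chi_i(\ell_k)+\ell_k/2\big)u_k=g_k^\top x_{k-1}.
\]
Let $D_i=\diag(\chi_i(\ell_1),\dots,\chi_i(\ell_N))$. Let $L$ be the lower triangular matrix with $L_{kl}=g_k^\top g_l$ for $l<k$ and $L_{kk}=\ell_k/2$, so that $L+L^\top=GG^\top$. The recursion reads $(D_i+L)u=Gx_0$ and $x_N=x_0-G^\top u$. Hence $\Phi_i(\delta,0)=I-G^\top(D_i+L)^{-1}G$.

The derivative of $\frac\ell2\coth\frac{\gamma\ell}2$ with respect to $\gamma$ is $-(\ell/2)^2/\sinh^2(\gamma\ell/2)\in[-\gamma^{-2},0)$. So the diagonal matrix $E:=D_2-D_1$ satisfies
\begin{equation}\label{eq:E}
0<E\leq\frac{\gamma_1-\gamma_2}{\gamma_1\gamma_2}\,I .
\end{equation}
The resolvent identity now gives
\[
\Delta=-G^\top T_G^{-1}G,\qquad T_G:=(D_2+L)E^{-1}(D_1+L).
\]
It suffices to find $G$ and $f\neq0$ such that
\begin{equation}\label{eq:goal}
G^\top f=0,\qquad T_Gf\in\ran G .
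\end{equation}
Indeed, $T_Gf=Gv$ then holds with $v\neq0$, and $\Delta v=-G^\top f=0$.

If $G^\top f=0$, then $L^\top f=-Lf$ and $f^\top Lf=0$. Consequently,
\begin{equation}\label{eq:form}
f^\top T_Gf=(D_2f-Lf)^\top E^{-1}(D_1f+Lf)=f^\top D_1D_2E^{-1}f-(Lf)^\top E^{-1}Lf ,
\end{equation}
because the cross terms add up to $f^\top(D_2-D_1)E^{-1}Lf=f^\top Lf=0$.

\emph{Step 2: A family of maps on a sphere.}
For $O\in SO(N)$ with columns $o_1,\dots,o_N$, and for a unit vector $\xi\in\R^{N-n}$, put
\[
f=o_n,\qquad U=[\,o_{n+1}\ \cdots\ o_N\,],\qquad
G=\big[\sqrt{\lambda_1}\,o_1\ \cdots\ \sqrt{\lambda_{n-1}}\,o_{n-1}\ \ \sqrt{\lambda_n}\,U\xi\big].
\]
Then $G^\top G=W$ and $G^\top f=0$. Define
\[
Z_O(\xi):=(I-\xi\xi^\top)U^\top T_Gf+(f^\top T_Gf)\,\xi\in\R^{N-n}.
\]
This is continuous in $(O,\xi)$, and $\xi^\top Z_O(\xi)=f^\top T_Gf$. If $Z_O(\xi)=0$, then $T_Gf$ is orthogonal to $o_n$ and $U^\top T_Gf$ is a multiple of $\xi$. In that case $T_Gf$ lies in the span of $o_1,\dots,o_{n-1},U\xi$, and \eqref{eq:goal} holds. It remains to show that $Z$ has a zero.

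\emph{Step 3: A matrix $O_+$ with $f^\top T_Gf>0$ for all $\xi$.}
Choose $O_+$ with $o_n=(0,\dots,0,1)^\top$. The last row of $G$ is then zero, so $Lf=0$, and \eqref{eq:form} is positive.

\emph{Step 4: A matrix $O_-$ with $f^\top T_Gf<0$ for all $\xi$.}
Let $\alpha=p\pi/N$, and let $c_m$, $Q$ and $\nu_m$ be as in Lemma~\ref{lem:cos} in the Appendix. Choose $O_-\in SO(N)$ with
\[
o_r=c_{p-r}\quad(1\leq r\leq p),\qquad o_r=c_{N-r}\quad(p<r<n),\qquad o_n=c_p .
\]
Thus $f_k=\sqrt{2/N}\cos(\alpha(k-\frac12))$. Let $s$ be the unit vector with entries $s_k=\sqrt{2/N}\sin(\alpha(k-\frac12))$. Since $Lf=\frac12(L-L^\top)f$ and $s_kf_l-s_lf_k=\frac2N\sin(\alpha(k-l))$, we have
\[
s^\top Lf=\frac14\sum_{k,l}\sgn(k-l)\,(s_kf_l-s_lf_k)\,g_k^\top g_l=\tr(G^\top QG).
\]
All columns of $G$ are orthogonal to $c_p$. Hence Lemma~\ref{lem:cos} gives, for every $\xi$,
\[
|Lf|\geq s^\top Lf\geq m_N:=\sum_{r=1}^p\lambda_r\nu_{p-r}+\sum_{p<r<n}\lambda_r\nu_{N-r}+\lambda_n\nu_{p+1}.
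\]
As $N\to\infty$, we have $\nu_m\to p/(\pi(p^2-m^2))$ for fixed $m\neq p$, and $\nu_{N-r}\to0$ for fixed $r$. Therefore $m_N\to\Sigma_p(W)/\pi>0$.

The function $(\gamma_1-\gamma_2)\chi_1\chi_2/(\chi_2-\chi_1)$ is smooth on $[0,\tr W]$ and equals $1$ at $\ell=0$. It is thus at most $1+C\ell$ on this interval, with $C\geq0$ independent of $N$ and $\xi$. Using $f_k^2\leq2/N$, \eqref{eq:E} and \eqref{eq:form}, we obtain for large $N$ and all $\xi$
\[
(\gamma_1-\gamma_2)f^\top T_Gf\leq1+\frac{2C\tr W}{N}-\gamma_1\gamma_2m_N^2 .
\]
By \eqref{eq:fail}, the right-hand side is negative for large $N$. Fix such an $N$.

\emph{Step 5: The degree argument.}
Suppose that $Z$ has no zero. Since $SO(N)$ is path connected, the self-maps $Z_O/|Z_O|$ of the unit sphere of $\R^{N-n}$ are all homotopic. By Step 3, the segment from $Z_{O_+}(\xi)$ to $\xi$ avoids the origin, so these maps are homotopic to the identity. By Step 4, the segment from $Z_{O_-}(\xi)$ to $-\xi$ avoids the origin, so they are also homotopic to the antipodal map. The identity has degree $1$, the antipodal map has degree $(-1)^{N-n}=-1$, and homotopic maps have equal degrees~\cite[Sec.~2.2]{hatcher}. This contradiction shows that $\Delta$ is singular for some $G$.

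Finally, let $\Delta v=0$ with $v\neq0$, and put $x=\Phi_1(\delta,0)v\neq0$. The solution with $\theta^*=0$ and initial estimate $v$, and the solution with $\theta^*=x$ and initial estimate $x$, both satisfy $\theta_1(\delta,0)=\theta_2(\delta,0)=x$. No function of this pair returns $\theta^*$ in both cases.
\end{proof}

The two theorems together give the exact condition for an amplitude bound.

\begin{theorem}\label{thm:iff}
Let $n\geq2$ and $\phi_M>0$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] For every constant $\theta^*$ and every regressor that is exciting over $[0,\delta]$ and bounded there by $\phi_M$, every maximal solution to $\mathcal H$ from $\mathcal X_0$ satisfies $\theta_1(t,j)=\theta_2(t,j)=\theta^*$ whenever $j\geq1$.
\item[(b)] $\gamma_1\gamma_2\,\phi_M^4\delta^2\leq\pi^2$.
\end{enumerate}
If (b) fails, then (a) fails even for $C^\infty$ regressors, and even if the reset is replaced by an arbitrary function of $\theta_1$, $\theta_2$ and the regressor.
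\end{theorem}
\begin{proof}
A regressor as in (a) has $\Sigma(W)<\tr W\leq\phi_M^2\delta$. So (b) implies \eqref{eq:cond}, and Theorem~\ref{thm:suff} gives (a). If (b) fails, then $\gamma_2>0$ and we can choose $\lambda$ with $\pi/\sqrt{\gamma_1\gamma_2}<\lambda<\phi_M^2\delta$. Let $W=\diag(\lambda,\varepsilon,\dots,\varepsilon)$. For small $\varepsilon>0$ we have $\tr W<\phi_M^2\delta$ and, by \eqref{eq:lower}, $\underline\Sigma(W)\geq\lambda-\varepsilon/3>\pi/\sqrt{\gamma_1\gamma_2}$. Theorem~\ref{thm:nec} applies.
\end{proof}

\begin{remark}
Failure is not confined to weakly exciting regressors. For $n\geq2$, positive gains and any $W>0$, all regressors with Gramian $W$ are handled if $\sqrt{\gamma_1\gamma_2}\,\Sigma(W)<\pi$, and some are not if $\sqrt{\gamma_1\gamma_2}\,\Sigma(W)>2\pi$. By \eqref{eq:lower}, the factor $2$ improves to $1+o(1)$ when $\Sigma(W)/\lambda_1$ tends to $1$ or to infinity. For example, let $W=\eta I$ and $h_n=\sum_{k=1}^n(2k-1)^{-1}$. The critical value of $\eta\sqrt{\gamma_1\gamma_2}$ lies between $\pi/h_n$ and $\pi/(h_n-1)$, so it is asymptotic to $2\pi/\ln n$ as $n\to\infty$.
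\end{remark}

\begin{remark}
Necessity refers to a guarantee over a class of regressors, as is needed when the gains are chosen before the data are seen. For one fixed exciting regressor and fixed $\gamma_1$, $\det\Delta$ is an entire function of $\gamma_2$ that does not vanish at $0$. Only isolated values of $\gamma_2$ then fail.
\end{remark}

\subsection{Piecewise Constant Unknown Parameter}

Let $\theta^*(t)=\theta^*_k$ on $[d_k,d_{k+1})$, where $0=d_0<d_1<\cdots$ and $d_k\to\infty$. Proposition~\ref{pro:kernel} also describes the reset on windows that are not exciting. Let $P_j$ be the orthogonal projector onto $\ker W_j$.

\begin{theorem}\label{thm:pc}
Assume that $\gamma_1\gamma_2\Sigma(W_j)^2<\pi^2$ for all $j\in\N$, and let $z$ be a maximal solution to $\mathcal H'$ from $\mathcal X_0$. If $I_j\subseteq[d_k,d_{k+1}]$, then
\begin{equation}\label{eq:proj}
\theta_i((j+1)\delta,j+1)-\theta_k^*=P_j\big(\theta_i(j\delta,j)-\theta^*_k\big),\qquad i=1,2 .
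\end{equation}
If $\phi$ is also exciting over this window, then $\theta_1(t,l)=\theta_2(t,l)=\theta^*_k$ for all $(t,l)\in\dom z$ with $l>j$ and $t<d_{k+1}$. In particular, if $\phi$ is $\delta$-persistently exciting, both estimates are exact whenever $d_k+2\delta\leq t<d_{k+1}$ for some $k$.
\end{theorem}
\begin{proof}
The two estimates agree at $(j\delta,j)$. Let $v$ be their common error with respect to $\theta_k^*$. By Proposition~\ref{pro:kernel} applied on $I_j$, we have $I-\Delta_j^\dagger\Delta_j=P_j$. As in \eqref{eq:reset}, the error after the jump is $\Phi_2((j+1)\delta,j\delta)P_jv$. This equals $P_jv$, because $\phi^\top P_jv=0$ almost everywhere on $I_j$. This proves \eqref{eq:proj}.

If $W_j>0$, then $P_j=0$. The equalities $\theta_1=\theta_2=\theta_k^*$ are preserved by all flows and jumps before $d_{k+1}$. For the last claim, take $j=\lceil d_k/\delta\rceil$, for which $d_k\leq j\delta$ and $(j+1)\delta<d_k+2\delta$.
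\end{proof}

The hypotheses of~\cite[Theorem 2]{source} are PE, the inequalities \eqref{eq:old} and a dwell time above $2\delta$. By Remark~\ref{rem:compare}, Theorem~\ref{thm:pc} covers that setting with the same delay $2\delta$.

\section{Robustness to measurement noise}\label{sec:noise}

We return to \eqref{eq:model} with constant $\theta^*$ and arbitrary noise $w$. Let $\tilde\theta^+$ denote the common error at hybrid time $(\delta,1)$. We measure it by $|W^{1/2}\tilde\theta^+|=\|F\tilde\theta^+\|$. No estimator that is exact on noise-free data has a gain from $\|w\|$ to this quantity below $1$, since the noise $w=Fv$ cannot be distinguished from a change of $\theta^*$ by $v$. Batch least squares attains the value $1$.

Given $\sigma>0$ with $\rho:=\gamma_1\gamma_2\sigma^2<1$, define
\begin{equation}\label{eq:Gamma}
\Gamma:=\begin{cases}
\dfrac{\sqrt{1+(\gamma_1^2+\gamma_2^2)\sigma^2+4\rho^2}}{1-\rho}&\text{if }\gamma_2\geq0,\\[3mm]
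\dfrac{1+2\gamma_1^2\sigma^2}{\sqrt{1+4\gamma_1^2\sigma^2}}&\text{if }\gamma_2=-\gamma_1 .
\end{cases}
\end{equation}
In both cases $\Gamma\geq1$.

\begin{theorem}\label{thm:noise}
Suppose that $\gamma_2\geq0$ or $\gamma_2=-\gamma_1$, and that $\rho<1$. Let $\phi$ be exciting over $[0,\delta]$ with $\Sigma(W)\leq\pi\sigma$. Then every maximal solution to $\mathcal H$ or $\mathcal H'$ from $\mathcal X_0$ satisfies
\[
|W^{1/2}\tilde\theta^+|\leq\Gamma\,\|w\| .
\]
\end{theorem}
\begin{proof}
The error $\tilde\theta^+$ is linear in $(v,w)$, and by \eqref{eq:reset} it does not depend on the initial error $v$. Since $\Delta$ is invertible, we may choose $v$ so that $\tilde\theta_1(\delta,0)=\tilde\theta_2(\delta,0)$. By \eqref{eq:diff}, $f:=T^{-1}(w-Fv)$ then satisfies $F^*f=0$. Put $g=Vf$. From \eqref{eq:end},
\[
\tilde\theta^+=\tilde\theta_2(\delta,0)=v+\gamma_2F^*(I+\gamma_1V)f=v+\gamma_1\gamma_2F^*g .
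\]
Substituting $Vg=FF^*g-V^*g$ into $w=Fv+Tf$ yields
\begin{equation}\label{eq:split}
w=F\tilde\theta^++h,\qquad h:=f+(\gamma_1+\gamma_2)g-\gamma_1\gamma_2V^*g .
\end{equation}
If $f=0$, the claim follows. Otherwise, scale $(v,w)$ so that $\|f\|=1$. We have $\langle f,g\rangle=0$, $\langle f,V^*g\rangle=\|g\|^2$ and $2\langle g,V^*g\rangle=|F^*g|^2$. Hence
\begin{align*}
\langle f,h\rangle&=1-\gamma_1\gamma_2\|g\|^2,\\
\|h\|^2&=1+(\gamma_1^2+\gamma_2^2)\|g\|^2+\gamma_1^2\gamma_2^2\|V^*g\|^2-\gamma_1\gamma_2(\gamma_1+\gamma_2)|F^*g|^2 .
\end{align*}
In both cases $\gamma_1\gamma_2(\gamma_1+\gamma_2)\geq0$, and Lemma~\ref{lem:gk} gives $\|g\|\leq\sigma$ and $\|V^*g\|\leq2\sigma\|g\|$. We claim that
\begin{equation}\label{eq:angle}
0<\|h\|\leq\Gamma\langle f,h\rangle .
\end{equation}
For $\gamma_2\geq0$, this is immediate from these bounds. For $\gamma_2=-\gamma_1$, put $m=1+2\gamma_1^2\sigma^2$ and $r=\gamma_1^2\|g\|^2$. Then $\langle f,h\rangle=1+r$, $\|h\|^2\leq1+2mr$ and $\Gamma^2=m^2/(2m-1)$. The claim follows from
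\[
m^2(1+r)^2-(2m-1)(1+2mr)=(mr-m+1)^2\geq0 .
\]

We may assume $\tilde\theta^+\neq0$. Let $\omega\in[0,\pi]$ be the angle between $h$ and $F\tilde\theta^+$. Since $F\tilde\theta^+$ is orthogonal to $f$, Bessel's inequality and \eqref{eq:angle} give $\cos^2\omega\leq1-\Gamma^{-2}$. By \eqref{eq:split}, $\|w\|\geq\|F\tilde\theta^+\|\sin\omega\geq\|F\tilde\theta^+\|/\Gamma$.
\end{proof}

\begin{proposition}\label{pro:tight}
Let $n\geq2$, $\gamma_2\geq0$ and $\rho<1$. Let $\Gamma^*$ be the supremum of $|W^{1/2}\tilde\theta^+|/\|w\|$ over all nonzero $w\in L^2$ and all regressors that are exciting over $[0,\delta]$ with $\Sigma(W)\leq\pi\sigma$. Then $\Gamma/3\leq\Gamma^*\leq\Gamma$. If $\gamma_2=0$, then $\Gamma^*=\Gamma=\sqrt{1+\gamma_1^2\sigma^2}$.
\end{proposition}
\begin{proof}
Only the lower bounds remain to be proved. Replacing $(\phi,w)$ by $\sqrt\delta\,(\phi(\delta\,\cdot),w(\delta\,\cdot))$, we may take $\delta=1$. For $\varepsilon>0$, let
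\[
\phi(t)=a_\varepsilon\big(1,\ \varepsilon\sin\pi t,\ \dots,\ \varepsilon\sin^{n-1}\pi t\big)^\top,
\]
with $a_\varepsilon>0$ chosen so that $\Sigma(W)=\pi\sigma$. This regressor is exciting, $\ran F$ does not depend on $\varepsilon$, and $f=\sqrt2\cos\pi t$ satisfies $F^*f=0$. Define $g=Vf$ and $h$ as in \eqref{eq:split}. For any $\vartheta\in\R^n$, the noise $w=F\vartheta+h$ produces $\tilde\theta^+=\vartheta$. This follows from the preceding proof with $v=\vartheta-\gamma_1\gamma_2F^*g$, for which $w-Fv=Tf$.

As $\varepsilon\to0$, we have $a_\varepsilon^2\to\pi\sigma$, and so $g\to\sqrt2\,\sigma\sin\pi t$ and $V^*g\to\sqrt2\,\sigma^2(1+\cos\pi t)$ in $L^2$. With $\kappa=(\gamma_1+\gamma_2)\sigma$, it follows that
\[
h\to(1-\rho)f+u,\qquad u:=\sqrt2\,(\kappa\sin\pi t-\rho)\in\ran F,\qquad\|u\|^2=\kappa^2-\tfrac8\pi\kappa\rho+2\rho^2 .
\]
As $F\vartheta$ ranges over the multiples of $u$, the supremum of $\|F\vartheta\|/\|F\vartheta+h\|$ is the reciprocal of the sine of the angle between $u$ and $h$. Letting $\varepsilon\to0$ gives
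\[
(\Gamma^*)^2\geq1+\frac{\|u\|^2}{(1-\rho)^2},\qquad\text{whereas}\qquad\Gamma^2=1+\frac{\kappa^2+3\rho^2}{(1-\rho)^2}.
\]
The right-hand sides agree when $\gamma_2=0$. In general, $\kappa\geq2\sqrt\rho\geq2\rho$ and $72/\pi<23$, so
$9\|u\|^2-\kappa^2-3\rho^2\geq(\kappa-\rho)(8\kappa-15\rho)\geq0$. Hence $3\Gamma^*\geq\Gamma$.
\end{proof}

\begin{remark}
Let $n\geq2$ and $x=\gamma_1^2\sigma^2$. Over the regressors of Proposition~\ref{pro:tight}, the reset with $\gamma_2=0$ has a squared worst-case noise gain of exactly $1+x$. With $\gamma_2=-\gamma_1$, condition \eqref{eq:cond} also holds automatically, and the squared gain is at most
\[
1+\frac{4x^2}{1+4x}<1+x .
\]
For small $x$, the excess over least squares drops from $x$ to at most $4x^2$. The cost is that $\theta_2$ is then only an auxiliary variable, whose error may grow within a window.
\end{remark}

\begin{proposition}\label{pro:iss}
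Assume the hypotheses of Theorem~\ref{thm:noise} and $W\geq\eta I$ with $\eta>0$. For $j\geq1$, the solutions to $\mathcal H$ from $\mathcal X_0$ satisfy
\[
|\tilde\theta_1(t,j)|^2\leq\frac{\Gamma^2}{\eta}\int_0^\delta w^2ds+\frac{\gamma_1}2\int_\delta^tw^2ds .
\]
If $W_l\geq\eta I$ and $\Sigma(W_l)\leq\pi\sigma$ for all $l\in\N$, then for $j\geq1$ the solutions to $\mathcal H'$ from $\mathcal X_0$ satisfy
\[
|\tilde\theta_1(t,j)|^2\leq\frac{\Gamma^2}{\eta}\int_{(j-1)\delta}^{j\delta}w^2ds+\frac{\gamma_1}2\int_{j\delta}^tw^2ds\leq\delta\Big(\frac{\Gamma^2}\eta+\frac{\gamma_1}2\Big)\operatorname*{ess\,sup}_{s\geq0}w(s)^2 .
\]
\end{proposition}
\begin{proof}
During flows, $\frac d{dt}|\tilde\theta_1|^2=2\gamma_1\phi^\top\tilde\theta_1(w-\phi^\top\tilde\theta_1)\leq\gamma_1w^2/2$. In $\mathcal H$, the jumps after the first do not change $\theta_1$. Apply Theorem~\ref{thm:noise} on $I_0$ for $\mathcal H$, or on $I_{j-1}$ for $\mathcal H'$, and integrate.
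\end{proof}

For bounded noise, the error at the reset is thus at most $\Gamma\sqrt{\delta/\eta}$ times the noise amplitude, with $\Gamma$ independent of $\eta$. The corresponding coefficient in~\cite[Eq.~(22)]{source} is at least $\delta\phi_M/(2\eta)$, because its denominator is at most $2\eta\gamma_1$.

\section{Examples}\label{sec:examples}

\subsection{Gains Outside the Earlier Conditions}
The first simulation in~\cite{source} uses $\delta=1$, $\gamma_1=0.05$, $\gamma_2=0.5$ and $\phi(t)=(4,\,4e^{-10t})^\top$ on $[0,1]$. Here $\phi_M^2\geq32$, so $B\geq16$ in \eqref{eq:old}, and $B\geq1.6$ if the gains are exchanged. The convergence observed there is therefore not covered by \eqref{eq:old}. On the other hand, $\Sigma(W)\leq\tr W<16.8$, so $\gamma_1\gamma_2\Sigma(W)^2<7.06<\pi^2$, and Theorem~\ref{thm:suff} proves it.

\subsection{An Exciting Regressor for Which the Reset Fails}
Let $n=2$, $\delta=3$, $\gamma_1=\ln7$ and $\gamma_2=\ln5$. Let $\phi=(1,0)^\top$ on $[0,1)\cup[2,3]$ and $\phi=(1,1)^\top/\sqrt2$ on $[1,2)$. This regressor is exciting with $\phi_M=1$, and \eqref{eq:pi} fails. On each unit interval, the first flow divides the component of the error along $\phi$ by $7$, and the second divides it by $5$. From the initial error $(35,23)$, the errors at $t=1,2,3$ are
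\[
\tilde\theta_1:\ (5,23),\ (-7,11),\ (-1,11),\qquad\qquad
\tilde\theta_2:\ (7,23),\ (-5,11),\ (-1,11).
\]
At time $\delta$ the two estimates coincide and are both wrong. The jump in \eqref{eq:H} leaves them unchanged for every choice of $K(0)$.

\section{Conclusion}
For $n\geq2$ and distinct gains, the two-flow hybrid estimator is exact for all exciting regressors bounded by $\phi_M$ precisely when $\gamma_1\gamma_2\phi_M^4\delta^2\leq\pi^2$. For a prescribed Gramian, the functional $\Sigma(W)$ locates the critical geometric mean of the gains within a factor of two. The same functional gives sufficient conditions for piecewise constant parameters and controls the noise gain of the reset. The exact critical value for each individual Gramian is not determined here, nor is the value of $\gamma_2$ that minimizes the noise gain.

\begin{thebibliography}{99}
\bibitem{narendra} K.~S. Narendra and A.~M. Annaswamy, \emph{Stable Adaptive Systems}. Prentice Hall, 1989.
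\bibitem{engel} R.~Engel and G.~Kreisselmeier, ``A continuous-time observer which converges in finite time,'' \emph{IEEE Trans. Automat. Control}, vol.~47, no.~7, 2002.
\bibitem{source} A.~Saoud, R.~S. Johnson, and R.~G. Sanfelice, ``Robust hybrid finite time parameter estimation without persistence of excitation,'' arXiv:2603.02534, 2026.
\bibitem{followup} R.~S. Johnson, A.~Saoud, and R.~G. Sanfelice, ``Robust finite-time parameter estimation for nonlinear systems with linear parametric uncertainty,'' arXiv:2611.38237, 2026.
\bibitem{adetola} V.~Adetola and M.~Guay, ``Finite-time parameter estimation in adaptive control of nonlinear systems,'' \emph{IEEE Trans. Automat. Control}, vol.~53, no.~3, 2008.
\bibitem{wang} J.~Wang, D.~Efimov, and A.~A. Bobtsov, ``On robust parameter estimation in finite-time without persistence of excitation,'' \emph{IEEE Trans. Automat. Control}, vol.~65, no.~4, 2020.
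\bibitem{glushchenko} A.~Glushchenko and K.~Lastochkin, ``Unknown piecewise constant parameters identification with exponential rate of convergence,'' arXiv:2203.11685, 2022.
\bibitem{brodskii} M.~S. Brodskii, \emph{Triangular and Jordan Representations of Linear Operators}. American Mathematical Society, 1971.
\bibitem{gk} I.~C. Gohberg and M.~G. Krein, \emph{Theory and Applications of Volterra Operators in Hilbert Space}. American Mathematical Society, 1970.
\bibitem{oswald} P.~Oswald and W.~Zhou, ``Convergence analysis for Kaczmarz-type methods in a Hilbert space framework,'' \emph{Linear Algebra Appl.}, vol.~478, 2015.
\bibitem{goebel} R.~Goebel, R.~G. Sanfelice, and A.~R. Teel, \emph{Hybrid Dynamical Systems: Modeling, Stability, and Robustness}. Princeton University Press, 2012.
\bibitem{hatcher} A.~Hatcher, \emph{Algebraic Topology}. Cambridge University Press, 2002.
\end{thebibliography}

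\section{Appendix: Auxiliary results}

The first inequality of the next lemma is due to Gohberg and Krein~\cite[Ch.~III]{gk}.

\begin{lemma}\label{lem:gk}
Let $\phi$ be square integrable on $[0,\delta]$ and let $S=\frac12(V-V^*)$. Then $\|S\|\leq\Sigma(W)/\pi$. Consequently, $\|Vf\|\leq\Sigma(W)\|f\|/\pi$ whenever $F^*f=0$, and $\|V\|\leq2\Sigma(W)/\pi$.
\end{lemma}
\begin{proof}
The kernel of $S$ is $\frac12\sgn(t-s)\phi^\top(t)\phi(s)$. On complex $L^2$ the operator $\mathrm iS$ is self-adjoint, so it suffices to bound $\int\bar u\,(\mathrm iSu)\,dt$ for $\|u\|=1$. By density, we may assume that $u\neq0$ almost everywhere. Then $\tau(t)=\int_0^t|u|^2ds$ increases strictly from $0$ to $1$. The functions $u_m=\bar u\,e^{\mathrm i\pi m\tau}$, indexed by the odd integers $m$, are orthonormal, as the substitution $d\tau=|u|^2dt$ shows.

For $|x|<1$ we have $\frac{\mathrm i}2\sgn x=\sum_{m\text{ odd}}e^{\mathrm i\pi mx}/(\pi m)$, with uniformly bounded symmetric partial sums. Take $x=\tau(t)-\tau(s)$. Since $|u||\phi|$ is integrable, dominated convergence gives
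\[
\int_0^\delta\bar u\,(\mathrm iSu)\,dt=\frac1\pi\sum_{k\geq1}\frac{b_{2k-1}}{2k-1}-\frac1\pi\sum_{k\geq1}\frac{b_{1-2k}}{2k-1},\qquad b_m:=|F^*u_m|^2 .
\]
The operator $FF^*$ has the same nonzero eigenvalues as $W$. Put $\lambda_k=0$ for $k>n$. By Ky Fan's maximum principle, the sum of the quadratic form of $FF^*$ over $k$ orthonormal vectors is at most the sum of its $k$ largest eigenvalues. Thus
\[
b_1+b_3+\dots+b_{2k-1}\leq\lambda_1+\dots+\lambda_k .
\]
Multiplying by $\frac1{2k-1}-\frac1{2k+1}$ and summing over $k\geq1$ shows that the first series above lies in $[0,\Sigma(W)]$. The same holds for the second, so $\|S\|\leq\Sigma(W)/\pi$.

If $F^*f=0$, then $Vf=Sf$ by \eqref{eq:sym}, which gives the second claim. For arbitrary $f$, extend $\phi$ evenly and $f$ oddly about $t=\delta$ to $[0,2\delta]$. The extended regressor has Gramian $2W$, we have $\int_0^{2\delta}\phi f\,dt=0$, and the extended Volterra operator maps the extension of $f$ to the even extension of $Vf$. The second claim on $[0,2\delta]$ gives $\|Vf\|\leq2\Sigma(W)\|f\|/\pi$.
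\end{proof}

\begin{lemma}\label{lem:cos}
Let $1\leq p\leq N-2$ and $\alpha=p\pi/N$, and let $Q\in\R^{N\times N}$ have entries $Q_{kl}=\frac1{2N}\sin(\alpha|k-l|)$. For $0\leq m\leq N-1$, let $c_m$ be the vector $\big(\cos(m\pi(k-\frac12)/N)\big)_{k=1}^N$ normalized to unit length. Then the $c_m$ form an orthonormal basis of $\R^N$, and every $\psi$ orthogonal to $c_p$ satisfies
\[
\psi^\top Q\psi=\sum_{m\neq p}\nu_m(c_m^\top\psi)^2\geq\nu_{p+1}|\psi|^2,\qquad\nu_m:=\frac{\sin\alpha}{2N\big(\cos(m\pi/N)-\cos\alpha\big)} .
\]
\end{lemma}
\begin{proof}
Define the symmetric matrix $M$ by $(Mx)_k=x_{k-1}+x_{k+1}$, with the conventions $x_0=x_1$ and $x_{N+1}=x_N$. Then $Mc_m=2\cos(m\pi/N)c_m$. These eigenvalues are distinct, so the $c_m$ form an orthonormal basis.

For $0\leq k\leq N+1$, put $\zeta_k=\frac1{2N}\sum_{l=1}^N\sin(\alpha|k-l|)\psi_l$. For an integer $r$, the expression $\sin(\alpha|r+1|)+\sin(\alpha|r-1|)-2\cos\alpha\sin(\alpha|r|)$ equals $2\sin\alpha$ if $r=0$ and vanishes otherwise. Hence
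\[
\zeta_{k-1}+\zeta_{k+1}-2\zeta_k\cos\alpha=\frac{\sin\alpha}N\psi_k,\qquad1\leq k\leq N .
\]
Moreover, since $\psi$ is orthogonal to $c_p$,
\[
\zeta_0-\zeta_1=(-1)^p(\zeta_{N+1}-\zeta_N)=\frac{\sin(\alpha/2)}N\sum_{l=1}^N\cos\big(\alpha(l-\tfrac12)\big)\psi_l=0 .
\]
Therefore $(M-2\cos\alpha\,I)Q\psi=\frac{\sin\alpha}N\psi$. Taking the inner product with $c_m$ gives $c_m^\top Q\psi=\nu_mc_m^\top\psi$ for $m\neq p$, and the identity follows. Finally, $\nu_m$ is positive for $m<p$, and is negative and increasing in $m$ for $m>p$. Its least value is thus $\nu_{p+1}$.
\end{proof}

\begin{lemma}\label{lem:compare}
For $n\geq2$ and every positive semidefinite $W$, inequality \eqref{eq:lower} holds.
\end{lemma}
\begin{proof}
We have $\Sigma_1=\lambda_1-\lambda_n/3$. Now take $p=n-1$. The inequalities $2\Sigma_p\geq\Sigma$ and $\Sigma_p\geq\Sigma-\lambda_1$ are linear in the ordered eigenvalues. It suffices to check them when $\lambda_1=\dots=\lambda_r=1$ and the other eigenvalues vanish, for $1\leq r\leq n$. Note that $\frac p{k(2p-k)}=\frac1{2k}+\frac1{2(2p-k)}$.

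If $r\leq p$, then $\Sigma_p\geq\sum_{k=1}^r\frac1{2k}$. Term by term, this sum is at least $\frac12\Sigma$ and at least $\sum_{k=1}^{r-1}\frac1{2k+1}=\Sigma-1$.

If $r=n$, then
\[
2\Sigma_p=\sum_{k=1}^{2p-1}\frac1k+\frac1p-1+\frac1{2p+1}=\Sigma+\epsilon_p-1,\qquad\epsilon_p:=\frac1p+\sum_{k=1}^{p-1}\frac1{2k}.
\]
Since $\epsilon_1=1$ and $\epsilon_{p+1}-\epsilon_p=\frac1{p+1}-\frac1{2p}\geq0$, we get $2\Sigma_p\geq\Sigma$. Since $\epsilon_p\geq\sum_{k=1}^p\frac1{2k+1}=\Sigma-1$, we also get $\Sigma_p\geq\Sigma-1$.
\end{proof}

\end{document}
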